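# A short proof of the error bound for the inflated ensemble Kalman filter on the Lorenz 96 model with 2/3-pattern observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the perturbed observation ensemble Kalman filter for the Lorenz 96 model when two of every three components are observed. For a short observation interval, large additive inflation, and a true state and ensemble lying in an invariant ball, Takeda proved uniform-in-time mean-square error bounds with and without projection of the covariance. We give one short, self-contained proof of both bounds, with the same noise constant. The prediction step needs a first-order Taylor expansion, and the analysis step needs one identity for the Kalman gain. If the members are truncated to the ball before each prediction, the same proof applies without the boundedness assumption on the ensemble.

## 1. Introduction

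A filter estimates the state of a dynamical system from noisy, partial observations. In a chaotic system, the observations must offset the growth of errors during each prediction. The ensemble Kalman filter (EnKF) does this with a gain computed from the covariance $\widehat P_n$ of an ensemble of predictions. We treat its perturbed observation (PO) version [1] with the additive inflation $\widehat P_n\to\widehat P_n+\alpha^2I$.

For full observations, Kelly, Law and Stuart [2] bounded the error of this method uniformly in time. For partial observations, much of the theory descends from the synchronization argument of Hayden, Olson and Titi [3]. Law et al. [4] adapted it to the three-dimensional variational method (3DVar) for the Lorenz 96 model with the 2/3-pattern observation. Sanz-Alonso and Stuart [5] formulated the underlying estimate as a squeezing property, and handled unbounded noise by truncating the filter to a ball. For the EnKF, Biswas and Branicki [6] treated the Navier–Stokes equations with a projected covariance. Sanz-Alonso and Waniorek [7] treated square-root filters with stochastic inflation in the observed subspace.

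Takeda [8, Theorems 3.1 and 3.5] obtained error bounds for the PO method on the Lorenz 96 model, with and without the covariance projection. The non-projected case is the principal result of that paper. Its difficulty is that the analysis step multiplies the error by a non-symmetric matrix whose norm can exceed one.

Our aim is to prove these theorems with less work. Table 1 compares our argument with that of [8] and with the closest other approach that we know.

**Table 1.** Ingredients of the error analyses.

| Analysis | Prediction step | Analysis step |
|---|---|---|
| PO method [8] | Three successive differential inequalities | Block inversion, two matrix lemmas, a spectral computation and an auxiliary scalar function; two separate cases |
| Square-root filter [7] | Squeezing property, proved in [5] by three successive differential inequalities | Covariance recursion, gain estimates and comparison with a mean-field filter |
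| This paper | One Taylor expansion | One identity for the gain, covering both cases |

We make three contributions.

1. For a short observation interval and states in the ball, we obtain the squeezing property directly in the Euclidean norm, by expanding the unobserved rows of the Jacobian of the flow (Lemma 3.2).
2. For a bounded covariance and large inflation, one identity shows that the gain is close to direct insertion of the data and has norm at most one (Lemma 3.3). The second fact gives the exact noise constant of [8].
3. These two lemmas give both theorems of [8] at once. They also give the bound for a truncated PO method, whose ensemble need not be assumed bounded (Theorem 3.1).

Several ideas are borrowed. Viewing a strongly inflated filter as a perturbation of direct insertion appears in [4] for 3DVar. For Kalman gains it appears in the proof of [7, Theorem 3.2], which contains the splitting (3.6) and an estimate of the same kind as the first one in Lemma 3.3. The truncation and the form of the mean-square recursion come from [5, 7]. The structure (2.3) is a form of [4, Property 4.3]. The expansion of the full Gram matrix of the Jacobian occurs in [4, Remark 5.1], in the discussion of adaptive observations. Testing the symmetric part of a Jacobian is standard in contraction analysis [9]. None of these results is assumed in our proofs.

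Section 2 fixes the model and the algorithm. Section 3 states the error bound and derives it from the two lemmas, whose proofs are in Appendix A. Section 4 discusses limitations.

## 2. Filtering problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and the induced operator norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Jacobian of a map $g$ is $Dg$.

Let $B(\rho)=\{x\in\mathbb R^J:|x|\le\rho\}$, and let $T(v)$ be the point of $B(\rho)$ nearest to $v$. As a projection onto a closed convex set, $T$ satisfies

$$
|T(v)-u|\le|v-u|,\qquad v\in\mathbb R^J,\ u\in B(\rho). \tag{2.1}
$$

### 2.2. State space model

Let $J=3J'\ge6$ and $F\in\mathbb R$. The Lorenz 96 model is $du/dt=f(u)$, where

$$
f^j(u)=(u^{j+1}-u^{j-2})u^{j-1}-u^j+F,\qquad j\in\mathbb Z/J\mathbb Z. \tag{2.2}
$$

The cubic terms in $u\cdot f(u)$ cancel, so $\frac{d}{dt}|u|^2=-2|u|^2+2F\sum_ju^j\le JF^2-|u|^2$. Hence the flow $\Psi_t$ exists for all $t\ge0$ and maps $B(\rho)$ into itself whenever $\rho\ge\sqrt J|F|$. We fix any such $\rho$. The choice in [8] is $\rho=\sqrt{2J}|F|$.

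Let $N_y=2J'$, and let $H\in\mathbb R^{N_y\times J}$ select the components whose indices are not multiples of 3. Put $\Pi=H^\top H$ and $Q=I-\Pi$. These are the orthogonal projections onto the observed and unobserved subspaces, and $HH^\top=I$, $HQ=0$.

If $j$ is unobserved, then $j-2$, $j-1$ and $j+1$ are observed. So $f^j$ depends on the unobserved components only through the term $-u^j$. That is,

$$
Q\,Df(x)\,Q=-Q,\qquad x\in\mathbb R^J. \tag{2.3}
$$

Given an observation interval $\tau>0$ and $u_0\in B(\rho)$, the true states and the observations are

$$
u_n=\Psi_\tau(u_{n-1})\in B(\rho),\qquad y_n=Hu_n+\xi_n,\qquad n\ge1.
$$

### 2.3. The ensemble Kalman filter

Let $m\ge2$, and let the initial ensemble $(v_0^{(k)})_{k=1}^m$ have finite second moments. The observation noises $\xi_n$ and the artificial noises $\xi_n^{(k)}$ are mutually independent and independent of the initial ensemble. Each has mean zero and covariance $r^2I$, with $r>0$. They are Gaussian in [8], but we do not need this.

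**Definition 2.1.** The PO method with inflation parameter $\alpha>0$ repeats the following steps for $n\ge1$ and $k=1,\dots,m$.

(I) *Prediction.* Set $\widehat v_n^{(k)}=\Psi_\tau(v_{n-1}^{(k)})$. With $\overline v_n$ the mean of these vectors, set

$$
\widehat P_n=\frac1{m-1}\sum_{k=1}^m(\widehat v_n^{(k)}-\overline v_n)(\widehat v_n^{(k)}-\overline v_n)^\top .
$$

(II) *Analysis.* Take $\widehat P_n^\alpha=\widehat P_n+\alpha^2I$ (non-projected method) or $\widehat P_n^\alpha=\Pi(\widehat P_n+\alpha^2I)\Pi$ (projected method). Set

$$
K_n=\widehat P_n^\alpha H^\top(H\widehat P_n^\alpha H^\top+r^2I)^{-1},\qquad
v_n^{(k)}=\widehat v_n^{(k)}+K_n\big(y_n+\xi_n^{(k)}-H\widehat v_n^{(k)}\big).
$$

The *truncated* PO method differs only in using $\widehat v_n^{(k)}=\Psi_\tau(T(v_{n-1}^{(k)}))$ in (I).

Since $\Pi H^\top=H^\top$, both gains have the form

$$
K(P)=(P+\alpha^2I)H^\top\big(HPH^\top+(\alpha^2+r^2)I\big)^{-1}, \tag{2.4}
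$$

with $P=\widehat P_n$ or $P=\Pi\widehat P_n\Pi$, respectively.

## 3. Error analysis

Put $\delta_n^{(k)}=v_n^{(k)}-u_n$. As in [8], we measure errors in the inner-product norm $\|z\|=(|z|^2+|\Pi z|^2)^{1/2}$. It satisfies

$$
|z|\le\|z\|\le\sqrt2\,|z|,\qquad \|Qz\|=|Qz|. \tag{3.1}
$$

### 3.1. Error bound with and without the covariance projection

**Theorem 3.1 (Error bound of the PO method).** *In the setting of Section 2, consider the projected or the non-projected method. Suppose that either*

(a) *$v_n^{(k)}\in B(\rho)$ almost surely for all $k$ and $n\ge0$, or*

(b) *the truncated method is used.*

*There is $\tau_0=\tau_0(J,F,\rho)\in(0,1/2]$ such that, if*

$$
0<\tau\le\tau_0,\qquad
\alpha^2\ge\max\left\{\frac{12(2\rho^2+r^2)}{\tau},\ \frac{2\rho^4}{r^2}\right\},\qquad
\theta=\Big(1-\frac\tau4\Big)^2, \tag{3.2}
$$

*then, for all $k$ and $n$,*

$$
\mathbb E\|\delta_n^{(k)}\|^2\le\theta^n\,\mathbb E\|\delta_0^{(k)}\|^2+4N_yr^2\,\frac{1-\theta^n}{1-\theta}. \tag{3.3}
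$$

*In particular, $\limsup_{n\to\infty}\mathbb E\|\delta_n^{(k)}\|^2\le4N_yr^2/(1-\theta)$.*

Case (a) gives Theorems 3.1 and 3.5 of [8], which assert (3.3) for some $\tau,\alpha>0$ and $\theta\in(0,1)$. The proofs there also use $u_0,v_0^{(k)}\in B(\rho)$. Here any bounded initial data can be accommodated by enlarging $\rho$.

The first lemma says that, after a short prediction, the unobserved error is smaller than the whole initial error.

**Lemma 3.2.** *There is $\tau_0=\tau_0(J,F,\rho)\in(0,1/2]$ such that, for $0<\tau\le\tau_0$ and $u,v\in B(\rho)$,*

$$
|\Psi_\tau(v)-\Psi_\tau(u)|\le2|v-u|,\qquad
|Q(\Psi_\tau(v)-\Psi_\tau(u))|\le\Big(1-\frac\tau2\Big)|v-u|.
$$

The second compares the gain with $H^\top$, the gain that overwrites the observed components with the data.

**Lemma 3.3.** *Let $0\preceq P\preceq pI$. Then $|K(P)-H^\top|\le(p+r^2)/\alpha^2$. If also $p^2\le2r^2\alpha^2$, then $|K(P)|\le1$.*

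Both lemmas are proved in Appendix A.

*Proof of Theorem 3.1.* Under (a), the map $T$ fixes every member, so the method coincides with its truncated version. It therefore suffices to treat (b). Take $\tau_0$ from Lemma 3.2.

All predictions lie in $B(\rho)$, so

$$
|\Pi\widehat P_n\Pi|\le|\widehat P_n|\le\operatorname{tr}\widehat P_n\le\frac1{m-1}\sum_{k=1}^m|\widehat v_n^{(k)}|^2\le2\rho^2 .
$$

Lemma 3.3 with $p=2\rho^2$ and the two conditions on $\alpha$ in (3.2) give, respectively,

$$
|K_n-H^\top|\le\frac\tau{12},\qquad |K_n|\le1. \tag{3.4}
$$

Fix $k$ and omit it from the errors. With $\widehat\delta_n=\widehat v_n^{(k)}-u_n$ and $\eta_n=\xi_n+\xi_n^{(k)}$, the analysis step reads

$$
\delta_n=(I-K_nH)\widehat\delta_n+K_n\eta_n, \tag{3.5}
$$

where

$$
I-K_nH=Q+(H^\top-K_n)H. \tag{3.6}
$$

We apply Lemma 3.2 to $u_{n-1}$ and $T(v_{n-1}^{(k)})$, whose distance is at most $|\delta_{n-1}|$ by (2.1). Together with (3.1), (3.4) and (3.6), this gives

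$$
\|(I-K_nH)\widehat\delta_n\|
\le|Q\widehat\delta_n|+\frac{\sqrt2\,\tau}{12}|\widehat\delta_n|
\le\Big(1-\frac\tau2+\frac{\sqrt2\,\tau}{6}\Big)|\delta_{n-1}|
\le\Big(1-\frac\tau4\Big)\|\delta_{n-1}\|.
$$

The noise $\eta_n$ has mean zero and is independent of the bounded pair $(K_n,\widehat\delta_n)$. So the cross term in the squared norm of (3.5) has expectation zero, and

$$
\mathbb E\|\delta_n\|^2\le\theta\,\mathbb E\|\delta_{n-1}\|^2+2\,\mathbb E|K_n\eta_n|^2. \tag{3.7}
$$

Since $|K_n|\le1$ and $\mathbb E|\eta_n|^2=2N_yr^2$, the last term is at most $4N_yr^2$. Iteration gives (3.3), and letting $n\to\infty$ gives the final assertion. $\square$

### 3.2. Small noise and the role of the assumptions

The condition $\alpha^2\ge2\rho^4/r^2$ serves only to obtain the exact constant $4N_yr^2$. Dropping it lets us keep $\alpha$ fixed as $r\to0$, which recovers the $\mathcal O(r^2)$ accuracy in [8, Corollary 3.4 and Remark 3.2].

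**Corollary 3.4.** *Assume (a) or (b). Fix $r_0>0$, $\tau\in(0,\tau_0]$ and $\alpha^2\ge12(2\rho^2+r_0^2)/\tau$. Then both methods satisfy*

$$
\limsup_{n\to\infty}\mathbb E\|\delta_n^{(k)}\|^2\le\frac{10N_y}{\tau}\,r^2,\qquad 0<r\le r_0 .
$$

*Proof.* The first inequality in (3.4) still holds. It implies (3.7) and $|K_n|\le1+\tau/12\le25/24$. Since $1-\theta\ge15\tau/32$, iterating (3.7) gives the bound with the constant $4(25/24)^2(32/15)<10$. $\square$

**Remark 3.1 (The boundedness assumption).** The matrix $HK_n$ is invertible by (2.4). With Gaussian noises, $Hv_n^{(k)}$ is therefore a non-degenerate Gaussian vector conditionally on the past, so assumption (a), taken from [8], cannot literally hold almost surely. Our proof makes no use of this fact, and case (b) covers Gaussian noises and Gaussian initial ensembles.

Case (b) also gives information on the untruncated method without assuming (a). Let $\Omega_n$ be the event that all its members lie in $B(\rho)$ at times $0,\dots,n-1$. On $\Omega_n$, it agrees through time $n$ with the truncated method driven by the same noises. Under (3.2), its error therefore satisfies (3.3) with $\mathbb E[\mathbf 1_{\Omega_n}\|\delta_n^{(k)}\|^2]$ on the left.

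**Remark 3.2 (The observation pattern).** The pattern enters only through (2.3). Theorem 3.1 thus holds for any $J\ge4$ and any set of $N_y$ observed components, provided that distinct unobserved indices are at cyclic distance at least 3.

## 4. Conclusions

We have reproved the error bounds of [8] for the projected and non-projected PO methods from one Taylor expansion and one matrix identity. The argument assumes a true state in the invariant ball, frequent observations, large inflation, and a bounded or truncated ensemble. The non-symmetric matrix $I-K_nH$ causes no difficulty, because it is uniformly close to $Q$ and $Q\Psi_\tau$ is a strict contraction on the ball.

The conditions (3.2) are only sufficient. For the projected method, the separate argument in [8] needs only $\alpha/r$ to be large, and so can allow smaller inflation. We do not obtain (3.3) for the untruncated method with Gaussian noise once the ensemble may leave the ball. Nor do we treat the 1/2-pattern observation studied numerically in [8], for which (2.3) fails.

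## Appendix A. Proofs

*Proof of Lemma 3.2.* Since $f$ is a polynomial, $(t,x)\mapsto\Psi_t(x)$ is smooth. Taylor's theorem in $t$ gives

$$
D\Psi_t(x)=I+t\,Df(x)+\mathcal O(t^2),
$$

uniformly on the compact set $[0,1/2]\times B(\rho)$. By (2.3), the matrix $G=Q\,D\Psi_t(x)$ satisfies

$$
GG^\top=Q+t\,Q\big(Df(x)+Df(x)^\top\big)Q+\mathcal O(t^2)=(1-2t)Q+\mathcal O(t^2).
$$

So there is $C=C(J,F,\rho)\ge2$ such that, on this set,

$$
|D\Psi_t(x)|\le1+Ct,\qquad |G|^2=|GG^\top|\le1-2t+Ct^2 .
$$

For $t\le\tau_0:=1/C$, we get $|D\Psi_t(x)|\le2$ and $|G|\le\sqrt{1-t}\le1-t/2$. The ball is convex, so the mean value inequality for $\Psi_t$ and $Q\Psi_t$ gives the two claims. $\square$

*Proof of Lemma 3.3.* Write $K=K(P)$, $A=HPH^\top+\alpha^2I\succeq\alpha^2I$ and $S=A+r^2I$. Inserting $I=H^\top H+Q$ in front of $P$ in (2.4) gives

$$
KS=(P+\alpha^2I)H^\top=H^\top A+QPH^\top. \tag{A.1}
$$

Subtracting $H^\top S$ yields $K-H^\top=(QPH^\top-r^2H^\top)S^{-1}$. The first claim follows because $|S^{-1}|\le\alpha^{-2}$.

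The two terms on the right of (A.1) have orthogonal ranges. If $p^2\le2r^2\alpha^2$, it follows that

$$
SK^\top KS=A^2+HPQPH^\top\preceq A^2+p^2I\preceq A^2+2r^2A\preceq S^2 .
$$

Multiplying by $S^{-1}$ on both sides gives $K^\top K\preceq I$. $\square$

## References

Statement numbers refer to the arXiv versions.

[1] G. Burgers, P. J. van Leeuwen, G. Evensen, Analysis scheme in the ensemble Kalman filter, *Mon. Weather Rev.* 126 (1998) 1719–1724.

[2] D. T. B. Kelly, K. J. H. Law, A. M. Stuart, Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time, *Nonlinearity* 27 (2014) 2579–2603. arXiv:1310.3167.

[3] K. Hayden, E. Olson, E. S. Titi, Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations, *Physica D* 240 (2011) 1416–1425.

[4] K. J. H. Law, D. Sanz-Alonso, A. Shukla, A. M. Stuart, Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators, *Physica D* 325 (2016) 1–13. arXiv:1411.3113.

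[5] D. Sanz-Alonso, A. M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, *SIAM/ASA J. Uncertain. Quantif.* 3 (2015) 1200–1220. arXiv:1411.6510.

[6] A. Biswas, M. Branicki, A unified framework for the analysis of accuracy and stability of a class of approximate Gaussian filters for the Navier–Stokes equations, arXiv:2402.14078 (2024).

[7] D. Sanz-Alonso, N. Waniorek, Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems, arXiv:2412.14318 (2024).

[8] K. Takeda, Observed-unobserved information transfer in ensemble Kalman filtering for the partially observed Lorenz 96 model, *Nonlinear Science* (2026), accepted manuscript. arXiv:2507.23199.

[9] W. Lohmiller, J.-J. E. Slotine, On contraction analysis for non-linear systems, *Automatica* 34 (1998) 683–696.
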